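# Levenberg–Marquardt methods for optimizing over the solutions of convex-constrained equations: local superlinear convergence without dual regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a smooth function over the solutions of $F(x)=0$, $x\in X$, where $X$ is an arbitrary closed convex set. We present two local Levenberg–Marquardt-type methods that use second derivatives. They converge R-superlinearly without uniqueness of the multiplier, strict complementarity or a dual error bound, and all constants are independent of $X$ and of the dimension.

The first method minimizes one strongly convex quadratic over $X$ per iteration. Under a strong second-order condition, its error after $k$ iterations is at most $(C/k)^{k/4}$. For the solution nearest to a given nearby point, this holds under the usual primal error bound alone. We prove that this dimension-free rate is optimal, up to the value of $C$, among deterministic methods that access $X$ by minimizing strictly convex quadratics. We also prove that no such method has an order of convergence above one on all problems with 20 variables.

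The second method needs only quadratic growth of the augmented Lagrangian and allows nonisolated minimizers, but its subproblems may be nonconvex.

*Keywords:* Constrained equations; Levenberg–Marquardt method; Stabilized SQP; Error bounds; Superlinear convergence; Lower complexity bounds

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F$ be a smooth mapping from a neighbourhood of $X$ to $\mathbb R^m$. We write $X^*$ for the solution set of

$$F(x)=0,\quad x\in X. \tag{1}$$

Kanzow, Yamashita and Fukushima [9], building on [17], showed that a constrained Levenberg–Marquardt method solves (1) with a quadratic rate whenever the error bound

$$c_1\operatorname{dist}(x,X^*)\le\|F(x)\|\quad\forall x\in X\cap B_\delta(\bar x) \tag{2}$$

holds near a solution $\bar x$. Each iteration minimizes a strictly convex quadratic over $X$. Their theorem needs no structure of $X$, and its constants do not depend on $X$.

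Condition (2) allows a continuum of solutions, and the method gives no choice among them. A user who has a good guess $z$ will usually want the solution nearest to $z$. More generally, one wants to solve

$$\min f(x)\quad\text{s.t.}\quad F(x)=0,\ x\in X. \tag{3}$$

With slack variables, (3) includes all nonlinear conic programs. We ask whether the same kind of subproblem still gives fast local convergence for every convex set $X$, and how fast it can be.

The known results for sequential quadratic programming (SQP) rest on some regularity of the Lagrange multipliers. For nonlinear programs, SQP converges superlinearly under second-order sufficiency if the multiplier is unique [2]. Stabilized SQP removes the uniqueness assumption [16,6,5,4], also for piecewise linear-quadratic composite problems [7]. In these settings, polyhedrality supplies an error bound for the multiplier set, with a constant that depends on the polyhedron.

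For nonpolyhedral sets, such a dual error bound can fail and is imposed as a hypothesis; see [10] for SQP and [3,8] for augmented Lagrangian methods. Anitescu [1] obtains superlinear convergence for nonlinear programs from quadratic growth and the Mangasarian–Fromovitz condition, but with quadratically constrained subproblems. We know of no superlinear convergence theorem for linearized equations and arbitrary convex $X$ that dispenses with dual regularity.

We prove such theorems and determine the best possible dimension-free rate. For $f(x)=\frac12\|x-z\|^2$, suppose that (2) holds, $F''$ is Lipschitz continuous, and $z$ lies near $\bar x$ and within a small distance $\tau$ of $X^*$. Over all dimensions and all $X$, the smallest error that a deterministic method can guarantee with $k$ strictly convex quadratic subproblems is

$$\tau\left(\frac{\Theta(\tau)}{\sqrt k}\right)^{k/2}. \tag{4}$$

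Thus *some* solution of (1) can be found to accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ subproblems, whereas the *nearest* one takes $(4+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ in the worst case.

Our first method uses the stabilized SQP subproblem of Wright [16], but updates the multiplier with the true residual, as in the method of multipliers [13]. This is an extragradient correction in the sense of Solodov and Svaiter [15] (see also [11]), applied to the dual variable only. It makes the dual steps square summable, and this property replaces the dual error bound. Rates of a similar form are known for quasi-Newton methods [14]. The lower bounds use resisting oracles in the sense of [12].

Section 2 analyses the first method and applies it to the nearest solution. Section 3 treats a second method under a growth condition that contains both (2) and the standard second-order sufficient condition. Section 4 proves the lower bounds, and Section 5 lists some open questions.

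All vector norms are Euclidean, and $B_\delta(x)$ is the closed ball of radius $\delta$ around $x$. The Lagrangian of (3) is $\mathcal L(x,\lambda):=f(x)+\lambda^TF(x)$. The symbols $\nabla$ and $\nabla^2$ refer to $x$.

## 2. Stabilized Levenberg–Marquardt method

We state the algorithm in Section 2.1 and prove its convergence in Section 2.2. Section 2.3 shows that, for the nearest solution, our assumptions follow from the error bound.

### 2.1. Algorithm and assumptions

Given $(x^k,\lambda^k)$, put $J_k:=F'(x^k)$, $g^k:=\nabla\mathcal L(x^k,\lambda^k)$, $H_k:=\nabla^2\mathcal L(x^k,\lambda^k)$ and

$$q_k(d):=(g^k)^Td+\tfrac12d^TH_kd.$$

The subproblem is

$$\min\ q_k(d)+\frac1{2\mu_k}\|F(x^k)+J_kd\|^2\quad\text{s.t.}\quad x^k+d\in X. \tag{5}$$

With $q_k(d)=\frac12\|d\|^2$, this would be the subproblem of [9].

**Algorithm 2.1** (Stabilized Levenberg–Marquardt Method).

(S.0) Choose $x^0\in X$, $\lambda^0\in\mathbb R^m$, $\mu_0>0$, $K\ge1$, and set $k:=0$.

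(S.1) Compute the solution $d^k$ of (5) and set $x^{k+1}:=x^k+d^k$.

(S.2) Set $\lambda^{k+1}:=\lambda^k+F(x^{k+1})/\mu_k$ and $\mu_{k+1}:=K(\|F(x^{k+1})\|+\|d^k\|^2)$.

(S.3) If $\mu_{k+1}=0$, STOP. Otherwise set $k\leftarrow k+1$ and go to (S.1).

**Assumption 2.2.** There are $x^*\in X^*$, $\lambda^*\in\mathbb R^m$ and constants $\delta\in(0,1]$, $L\ge2$, $\sigma>0$, $c\ge0$ with the following properties.

(a) The functions $f$ and $F$ are twice continuously differentiable. On $X\cap B_\delta(x^*)$, the mappings $F'$, $F''$, $\nabla\mathcal L(\cdot,\lambda^*)$ and $\nabla^2\mathcal L(\cdot,\lambda^*)$ are bounded by $L$, and $F''$ and $\nabla^2\mathcal L(\cdot,\lambda^*)$ are $L$-Lipschitz.

(b) $\nabla\mathcal L(x^*,\lambda^*)^T(x-x^*)\ge0$ for all $x\in X$.

(c) $\nabla^2\mathcal L(x^*,\lambda^*)+cF'(x^*)^TF'(x^*)\succeq3\sigma I$.

Part (b) says that $\lambda^*$ is a multiplier. Part (c) holds for some $c$ and $\sigma$ exactly when the Hessian of the Lagrangian is positive definite on $\ker F'(x^*)$. Nothing is assumed about the rank of $F'$, the boundary of $X$ or the other multipliers.

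### 2.2. Local convergence

Let Assumption 2.2 hold. In this subsection, $C$ and $C_1$ denote positive constants that depend only on $\delta,L,\sigma,c$. The value of $C$ may change between occurrences. We write $D_k:=\|\lambda^k-\lambda^*\|$ and

$$p^k:=\frac{F(x^k)+J_kd^k}{\mu_k},\quad \Delta^k:=\frac{F(x^{k+1})}{\mu_k},\quad b_k:=\frac{\|d^k\|^2}{\mu_k},\quad t_k:=\|p^k\|+b_k. \tag{6}$$

The optimality condition of (5) is

$$(v^k)^T(x-x^{k+1})\ge0\quad\forall x\in X,\qquad v^k:=g^k+H_kd^k+J_k^Tp^k. \tag{7}$$

We also put $\xi^k:=\nabla\mathcal L(x^{k+1},\lambda^k+p^k)-v^k$.

Call an index $k$ *regular* if $\|x^k-x^*\|\le\rho$, $D_k\le\rho$ and $0<\mu_k\le\rho$. Here $\rho\in(0,\delta/2]$ depends only on $\delta,L,\sigma,c$. We take it small enough for the next proof and for

$$H_k+cJ_k^TJ_k\succeq2\sigma I,\qquad 8c\mu_k\le1 \tag{8}$$

to hold at regular indices. At such an index, (5) is strongly convex.

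**Lemma 2.3.** *If $k$ is regular and $t_k\le\rho$, then*

(a) $\|\Delta^k-p^k\|\le\frac L2b_k$, $\ \|\xi^k\|^2\le2L^2\rho\mu_kt_k^2$, *and* $\ K\mu_kt_k/L\le\mu_{k+1}\le KL\mu_kt_k$;

(b) $D_{k+1}^2+\frac14t_k^2\le D_k^2+L^2b_k^2$;

(c) $\sigma\|x^{k+1}-x^*\|^2\le2L(D_k+t_k)\mu_kt_k$.

**Proof.** (a) Since $\|d^k\|^2=\mu_kb_k\le\rho^2$, we have $x^{k+1}\in X\cap B_{2\rho}(x^*)$. The first estimate is then Taylor's theorem. It implies $t_k/L\le\|\Delta^k\|+b_k\le Lt_k$, which gives the third. As $\nabla^2\mathcal L(\cdot,\lambda^k)$ is $2L$-Lipschitz, we have $\|\xi^k\|\le L\|d^k\|^2+L\|d^k\|\|p^k\|$. Hence

$$\|\xi^k\|^2\le2L^2\mu_k(\mu_kb_k^2+b_k\|p^k\|^2)\le2L^2\rho\mu_kt_k^2 .$$

(b), (c) Put $h:=x^{k+1}-x^*$ and $w:=\lambda^k+p^k-\lambda^*$. Both have norm at most $2\rho$. By (7) and Assumption 2.2(b),

$$[\nabla\mathcal L(x^{k+1},\lambda^*)-\nabla\mathcal L(x^*,\lambda^*)]^Th+w^TF'(x^{k+1})h\le(\xi^k)^Th.$$

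The vectors $F'(x^*)h$ and $F'(x^{k+1})h$ differ from $F(x^{k+1})$ by at most $\frac L2\|h\|^2$. By Assumption 2.2(c), the left-hand side is therefore at least

$$(3\sigma-C\rho)\|h\|^2-2c\|F(x^{k+1})\|^2+w^TF(x^{k+1}).$$

The right-hand side is at most $\sigma\|h\|^2+\|\xi^k\|^2/(4\sigma)$. Divide by $\mu_k$ and use (a) and $\|\Delta^k\|\le Lt_k$. For small $\rho$ we obtain

$$\frac{\sigma\|h\|^2}{\mu_k}+w^T\Delta^k\le C\rho t_k^2\le\frac{t_k^2}8 .$$

This gives (c), because $\|w\|\le D_k+t_k$. It also gives

$$D_{k+1}^2-D_k^2=2w^T\Delta^k+\|\Delta^k-p^k\|^2-\|p^k\|^2\le\tfrac14t_k^2+\tfrac14L^2b_k^2-\|p^k\|^2 .$$

Since $\|p^k\|^2\ge\frac12t_k^2-b_k^2$ and $L\ge2$, statement (b) follows. □

It remains to control the term $L^2b_k^2$ in (b). We use the following estimate twice.

**Lemma 2.4.** *Let $k$ be regular, and let the vectors $h,\varphi,u,\zeta$ satisfy*

$$J_kh=\mu_k(p^k-\varphi),\qquad h^TH_kh+(p^k+u)^TJ_kh\le\zeta^Th.$$

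*Then*

$$\frac{\sigma\|h\|^2}{\mu_k}+\frac{\|p^k\|^2}2\le(\|p^k\|+\|u\|)\|\varphi\|+\|u\|^2+2c\mu_k\|\varphi\|^2+\frac{\|\zeta\|^2}{4\sigma\mu_k}.$$

**Proof.** By (8),

$$2\sigma\|h\|^2/\mu_k-c\mu_k\|p^k-\varphi\|^2+(p^k+u)^T(p^k-\varphi)\le\zeta^Th/\mu_k.$$

Now insert $c\mu_k\|p^k-\varphi\|^2\le\frac14\|p^k\|^2+2c\mu_k\|\varphi\|^2$, $\ -u^Tp^k\le\frac14\|p^k\|^2+\|u\|^2$ and $\zeta^Th\le\sigma\|h\|^2+\|\zeta\|^2/(4\sigma)$. □

We measure the quality of the starting data by a number $\tau$ with

$$\|\lambda^0-\lambda^*\|+\mu_0+\|x^0-x^*\|^2/\mu_0\le\tau. \tag{9}$$

**Lemma 2.5.** *There is a constant $C_1$ with the following properties.*

(a) *If (9) holds with $\tau\le\rho$, then $0$ is regular and $t_0\le C_1\tau$.*

(b) *If $k-1$ and $k$ are regular and $t_{k-1}\le\min\{\rho,1/K\}$, then*

$$t_k\le C_1/K,\qquad b_k\le C_1(t_k+t_{k-1})/K.$$

**Proof.** (a) Put $h^0:=x^0-x^*$. By (9), $\|h^0\|\le\tau$, so $0$ is regular. For $h:=x^1-x^*$, condition (7) and Assumption 2.2(b) give $(v^0-\nabla\mathcal L(x^*,\lambda^*))^Th\le0$. Thus Lemma 2.4 applies with

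$$u=\lambda^0-\lambda^*,\quad\varphi=\frac{F(x^0)-J_0h^0}{\mu_0},\quad\zeta=\nabla\mathcal L(x^*,\lambda^*)-\nabla\mathcal L(x^0,\lambda^*)+H_0h^0.$$

Here $\|u\|\le\tau$, $\|\varphi\|\le L\tau$ and $\|\zeta\|\le2L\tau\|h^0\|$. We get

$$\sigma\|h\|^2/\mu_0+\tfrac12\|p^0\|^2\le L\tau\|p^0\|+C\tau^2.$$

Hence $\|p^0\|\le C\tau$ and $b_0\le2(\|h\|^2+\|h^0\|^2)/\mu_0\le C\tau$.

(b) Condition (7) for the indices $k$ and $k-1$ gives $(v^k-v^{k-1})^Td^k\le0$. With $u:=\Delta^{k-1}-p^{k-1}$ we have $v^{k-1}=g^k-J_k^Tu-\xi^{k-1}$. So Lemma 2.4 applies with $h=d^k$, $\varphi=F(x^k)/\mu_k$ and $\zeta=-\xi^{k-1}$. By (S.2) and Lemma 2.3(a),

$$\|\varphi\|\le\frac1K,\quad\|u\|\le Lt_{k-1},\quad\mu_k\|\varphi\|^2\le\frac{Lt_{k-1}}K,\quad\frac{\|\zeta\|^2}{\mu_k}\le\frac{L^3t_{k-1}}K.$$

Using $t_{k-1}\le1/K$, we obtain

$$\sigma b_k+\tfrac12\|p^k\|^2\le(\|p^k\|+Ct_{k-1})/K.$$

This is the second assertion. It also implies $\|p^k\|\le C/K$ and $b_k\le C/K^2$, which gives the first. □

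**Theorem 2.6.** *Let Assumption 2.2 hold. There are constants $K_0$ and $C$, depending only on $\delta,L,\sigma,c$, and for each $K\ge K_0$ a number $\tau_0>0$, depending only on these constants and $K$, such that the following holds. If (9) is satisfied with $\tau\le\tau_0$, then all subproblems of Algorithm 2.1 are strongly convex, and*

$$\sum_k\Big(\frac{\mu_{k+1}}{\mu_k}\Big)^2\le(CK\tau)^2,\qquad\|\lambda^k-\lambda^*\|\le C\tau,\qquad\|x^k-x^*\|^2\le C^2\tau\mu_k.$$

*In particular, the algorithm can stop only at $x^*$, and for $k\ge1$,*

$$\|F(x^k)\|\le\mu_k\le\tau\Big(\frac{CK\tau}{\sqrt k}\Big)^k,\qquad\|x^k-x^*\|\le C\tau\Big(\frac{CK\tau}{\sqrt k}\Big)^{k/2}. \tag{10}$$

**Proof.** Let $K_0:=\max\{1,C_1/\rho,6LC_1\}$ and $A:=(1+L^2C_1^2)^{1/2}$. We argue by induction. Suppose that $0,\dots,k$ are regular and that $t_j\le\min\{\rho,1/(KL)\}$ for $j<k$. For small $\tau_0$, this holds when $k=0$.

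Lemma 2.5 gives $t_k\le\rho$. We may therefore sum Lemma 2.3(b) over $j=0,\dots,k$ and bound each $b_j$ by Lemma 2.5:

$$D_{k+1}^2+\frac14\sum_{j=0}^kt_j^2\le A^2\tau^2+\frac{4L^2C_1^2}{K^2}\sum_{j=0}^kt_j^2.$$

By the choice of $K_0$,

$$D_{k+1}^2+\frac18\sum_{j=0}^kt_j^2\le A^2\tau^2. \tag{11}$$

For small $\tau_0$, it follows that $t_k\le3A\tau\le\min\{\rho,1/(KL)\}$. Lemma 2.3(a),(c) now yields $\mu_{k+1}\le\mu_k\le\tau$ and

$$\sigma\|x^{k+1}-x^*\|^2\le8AL^2\tau\mu_{k+1}.$$

So either the algorithm stops at $x^*$, or $k+1$ is regular, again for small $\tau_0$. The restrictions on $\tau_0$ do not depend on $k$, and the induction is complete.

The bound on the sum of squared ratios follows from (11) and $\mu_{k+1}/\mu_k\le KLt_k$. The inequality of arithmetic and geometric means then gives (10). □

No compactness was used. Theorem 2.6 therefore holds, with the same proof, when $\mathbb R^n$ and $\mathbb R^m$ are replaced by real Hilbert spaces.

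### 2.3. The nearest solution

**Theorem 2.7.** *Let (2) hold at $\bar x\in X^*$ with $\delta\le1$. Let $F$ be twice continuously differentiable, with $F'$ and $F''$ bounded by $L\ge2$ and $F''$ being $L$-Lipschitz on $X\cap B_\delta(\bar x)$. There are $K$, $C$ and $\tau_1>0$, depending only on $c_1,L,\delta$, with the following property. Suppose that*

$$z\in B_{\delta/4}(\bar x),\qquad\operatorname{dist}(z,X^*)\le\tau\le\tau_1,\qquad x^0\in X\cap B_\tau(z).$$

*Then $z$ has a unique nearest solution $x^*$, and Algorithm 2.1 with $f(x)=\frac12\|x-z\|^2$, $\lambda^0=0$ and $\mu_0=\tau>0$ satisfies*

$$\|x^k-x^*\|\le\tau\big(C\tau/\sqrt k\big)^{k/2}\qquad(k\ge1).$$

**Proof.** Let $\tau_1\le\min\{\delta/4,c_1/(2L)\}$, and let $x^*$ be any nearest solution. For $x\in X\cap B_{\delta/2}(x^*)$, the error bound gives

$$\|x-z\|+\|F(x)\|/c_1\ge\|x-z\|+\operatorname{dist}(x,X^*)\ge\|x^*-z\|.$$

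Thus $x^*$ is a local minimizer on $X$ of the left-hand side. The convex function $\|x-z\|+\|F'(x^*)(x-x^*)\|/c_1$ has the same directional derivatives at $x^*$, so $x^*$ minimizes it on $X$.

If $x^*\ne z$, apply the subdifferential sum rule and multiply by $\|x^*-z\|$. This gives a vector $\lambda^*$ with $\|\lambda^*\|\le\tau/c_1$ that satisfies Assumption 2.2(b). If $x^*=z$, take $\lambda^*=0$.

On $X\cap B_{\delta/2}(x^*)$ we have $\|\nabla^2\mathcal L(\cdot,\lambda^*)-I\|\le L\tau/c_1\le\frac12$. Hence Assumption 2.2 holds with radius $\delta/2$, $\sigma=1/6$ and $c=0$. The left-hand side of (9) is at most $(5+1/c_1)\tau$, so Theorem 2.6 gives the estimate for small $\tau_1$. The iterates do not depend on the choice of $x^*$, which proves uniqueness. □

If $z\in X$, one may take $x^0=z$ and $\tau=\|F(z)\|/c_1$.

## 3. A method for nonisolated minimizers

Assumption 2.2(c) isolates the minimizer and ignores any growth that comes from the shape of $X$. This section removes both restrictions. The price is a smaller exponent and a subproblem that may be nonconvex.

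### 3.1. Algorithm and assumptions

We now use the model

$$m_k(d):=q_k(d)+\frac1{\mu_k}\big(\|F(x^k)+J_kd\|^2+\|d\|^4\big).$$

It is coercive, and it is convex whenever $H_k+(2/\mu_k)J_k^TJ_k\succeq0$.

**Algorithm 3.1** (Regularized Version).

(S.0) Choose $x^0\in X$, $\lambda^0\in\mathbb R^m$, $\mu_0>0$, $K\ge1$. Set $\theta_{-1}:=\frac12$ and $k:=0$.

(S.1) Compute a global minimizer $d^k$ of $m_k(d)$ subject to $x^k+d\in X$, and set $x^{k+1}:=x^k+d^k$.

(S.2) With $\Delta^k:=F(x^{k+1})/\mu_k$, set

$$\lambda^{k+1}:=\lambda^k+\Delta^k/K,\qquad\theta_k:=\big(\tfrac34\theta_{k-1}^2+\|\Delta^k\|\big)^{1/2},\qquad\mu_{k+1}:=\theta_k\mu_k.$$

(S.3) Set $k\leftarrow k+1$ and go to (S.1).

**Assumption 3.2.** Assumption 2.2(a) holds. There are a closed set $S\subseteq X^*$ that contains $x^*$ and on which $f$ is constant, and constants $\sigma>0$, $c\ge0$, such that

$$\mathcal L(x,\lambda^*)+c\|F(x)\|^2\ge f(x^*)+\sigma\operatorname{dist}(x,S)^2\quad\forall x\in X\cap B_\delta(x^*). \tag{12}$$

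For $f=0$, $\lambda^*=0$ and $S=X^*$, condition (12) is the error bound (2).

For $S=\{x^*\}$, it follows from the standard second-order sufficient condition at a multiplier $\lambda^*$. This condition requires

$$h^T\nabla^2\mathcal L(x^*,\lambda^*)h+\liminf_{t\downarrow0,\ h'\to h,\ x^*+th'\in X}\frac{2\nabla\mathcal L(x^*,\lambda^*)^Th'}t>0 \tag{13}$$

for all nonzero $h\in\ker F'(x^*)$ tangent to $X$ at $x^*$. Indeed, suppose that (12) fails for $c=j$ and $\sigma=\delta=1/j$ at points $x^*+t_jh^j$ with $\|h^j\|=1$. Divide by $t_j^2$ and use Assumption 2.2(b). Every accumulation point of $\{h^j\}$ then lies in $\ker F'(x^*)$ and violates (13).

### 3.2. Local convergence

Let Assumption 3.2 hold. We keep $D_k$, $p^k$ and $b_k$ from Section 2.2 and put

$$R_k:=\|p^k\|^2+b_k^2,\qquad\eta_k:=\frac{\operatorname{dist}(x^k,S)^2}{\mu_k},\qquad y_k:=\frac{\operatorname{dist}(x^{k+1},S)^2}{\mu_k}=\theta_k\eta_{k+1}.$$

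**Lemma 3.3.** *There are $\rho,C_2>0$, depending only on $\delta,L,\sigma,c$, with the following property. If $\|x^k-x^*\|\le\delta/2$, $D_k\le1$, $\eta_k\le1$ and $\mu_k\le\rho$, then $\|\Delta^k\|^2\le\frac12L^2R_k$ and*

$$\sigma y_k+(\lambda^k-\lambda^*)^T\Delta^k+\tfrac12R_k\le C_2(\eta_k^2+\mu_k^2). \tag{14}$$

**Proof.** Let $x^k+\bar d$ be a point of $S$ nearest to $x^k$. It lies in $B_\delta(x^*)$, and $\|F(x^k)+J_k\bar d\|\le\frac L2\|\bar d\|^2$. Therefore

$$q_k(d^k)+\mu_kR_k=m_k(d^k)\le m_k(\bar d)\le q_k(\bar d)+\tfrac12L^2\mu_k\eta_k^2. \tag{15}$$

Since $\|g^k\|,\|H_k\|\le2L$, this implies $\|d^k\|^4\le C\mu_k(1+\|d^k\|+\|d^k\|^2)$. For small $\rho$ we conclude that $x^{k+1}\in B_\delta(x^*)$. Hence $\|\Delta^k\|\le\|p^k\|+\frac L2b_k$, which gives the first assertion.

For $d=d^k$ and $d=\bar d$, the value $q_k(d)$ differs from $\mathcal L(x^k+d,\lambda^k)-\mathcal L(x^k,\lambda^k)$ by at most $L\|d\|^3$. Moreover, $\mathcal L(x^k+\bar d,\lambda^k)=f(x^*)$. Insert these facts in (15), apply (12) at $x^{k+1}$, and divide by $\mu_k$:

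$$\sigma y_k+(\lambda^k-\lambda^*)^T\Delta^k+R_k\le c\mu_k\|\Delta^k\|^2+L\sqrt{\mu_k}\,\big(b_k^{3/2}+\eta_k^{3/2}\big)+\tfrac12L^2\eta_k^2.$$

For small $\rho$, the first term on the right is at most $R_k/4$. By Young's inequality, the second is at most $(b_k^2+\eta_k^2)/4+C\mu_k^2$. This proves (14). □

**Theorem 3.4.** *Let Assumption 3.2 hold and let $K\ge L^2$. There is $\tau_0>0$, depending only on $\delta,L,\sigma,c,K$, such that, if (9) holds with $\tau\le\tau_0$, the iterates of Algorithm 3.1 converge to a point $x^\infty\in S$ and*

$$\|x^k-x^\infty\|\le4\sqrt\tau\;k^{-k/8}\qquad(k\ge1).$$

**Proof.** Put $\gamma:=\sigma/(2C_2)$. We show by induction that every index satisfies the hypotheses of Lemma 3.3 and

$$\theta_k\le\tfrac12,\qquad b_k\le1,\qquad y_k\le\gamma\theta_k^2. \tag{16}$$

Suppose that the hypotheses of the lemma hold for $j\le k$ and that (16) holds for $j<k$. For small $\tau_0$, this is true when $k=0$. Then $\mu_j\le2^{-j}\tau$ for $j\le k$, $\eta_0\le\tau$, and

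$$C_2\eta_j^2=C_2y_{j-1}^2/\theta_{j-1}^2\le\tfrac12\sigma y_{j-1}\qquad(1\le j\le k). \tag{17}$$

Since $R_j\ge2\|\Delta^j\|^2/K$, inequality (14) and the update of $\lambda^j$ give

$$\frac K2(D_{j+1}^2-D_j^2)+\sigma y_j+\frac{\|\Delta^j\|^2}{2K}\le C_2(\eta_j^2+\mu_j^2).$$

Summing and using (17), we obtain

$$\frac K2D_{k+1}^2+\sum_{j=0}^k\Big(\frac\sigma2y_j+\frac{\|\Delta^j\|^2}{2K}\Big)\le\Big(\frac K2+3C_2\Big)\tau^2.$$

The same bound holds with $k-1$ in place of $k$. Thus $D_k$, $D_{k+1}$, $\eta_k$, $\sqrt{y_k}$ and $(\sum_{j\le k}\|\Delta^j\|^2)^{1/2}$ are at most $A\tau$, where $A$ depends only on $K,\sigma,C_2$.

If $A\tau\le1/16$, then $\theta_k^2\le\frac3{16}+\frac1{16}$. By (14), $R_k=O(\tau^2)$, so $b_k\le1$ for small $\tau_0$. For the last part of (16), note that

$$C_2\eta_k^2\le\tfrac12\sigma\gamma\theta_{k-1}^2\le\tfrac23\sigma\gamma\theta_k^2.$$

This follows from (16) and (17) if $k\ge1$, and from the smallness of $\tau_0$ if $k=0$. Also $\|\Delta^k\|\le\theta_k^2$, and $\mu_k^2\le6\tau^2\theta_k^2$ because $\theta_k^2\ge\frac3{16}(\frac34)^k$. Hence (14) yields

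$$\sigma y_k\le\big(A\tau+\tfrac23\sigma\gamma+6C_2\tau^2\big)\theta_k^2\le\sigma\gamma\theta_k^2$$

for small $\tau_0$. This proves (16).

Finally, $\eta_{k+1}^2\le\gamma y_k$, and $\|x^{k+1}-x^*\|\le\tau+\sum_{j\le k}\sqrt{\mu_j}\le\tau+4\sqrt\tau$. So the hypotheses of Lemma 3.3 hold at $k+1$. All restrictions on $\tau_0$ are independent of $k$.

Let $\Theta:=(\sum_{j=0}^k\theta_j^4)^{1/2}$. Minkowski's inequality gives $\Theta\le\frac34(\frac14+\Theta)+\frac1{16}$, that is, $\Theta\le1$. By the inequality of arithmetic and geometric means, $\mu_k\le\tau k^{-k/4}$. The theorem follows from $\sum_{j\ge k}\|d^j\|\le4\sqrt{\mu_k}$ and $\operatorname{dist}(x^k,S)^2\le\mu_k$. □

## 4. Lower bounds

We now show that the gap between Theorem 2.7 and the quadratic rate of [9] is inherent in the problem.

### 4.1. The class of methods

A *method* is any deterministic procedure that knows $F$ and $z$ completely and obtains information on $X$ only through subproblems

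$$\min\ \tfrac12x^TGx+g^Tx\quad\text{s.t.}\quad x\in X. \tag{18}$$

It chooses $G\succ0$ and $g$ as arbitrary functions of the earlier answers and receives the exact minimizer. Its estimates of the nearest solution are also arbitrary functions of the answers. The class contains the two local methods of [9] and Algorithm 2.1 in the setting of Theorem 2.7.

Our examples use the space $\mathbb S^p$ of symmetric $p\times p$ matrices with the Frobenius inner product and norm.

**Lemma 4.1.** *Let $\Omega\subseteq\mathbb R^p$ and $\mathcal W\subseteq\mathbb S^p$ be subspaces with $\dim\Omega=q$ and $\dim\mathcal W<\frac7{16}q(q+1)$. Then some unit vector $\omega\in\Omega$ satisfies $\operatorname{dist}(\omega\omega^T,\mathcal W)\ge\frac14$.*

**Proof.** Suppose not, and let $u_1,\dots,u_q$ be an orthonormal basis of $\Omega$. The $q(q+1)/2$ matrices $u_iu_i^T$ and $(u_iu_j^T+u_ju_i^T)/\sqrt2$, $i<j$, are orthonormal. Those of the second kind equal $(\omega_+\omega_+^T-\omega_-\omega_-^T)/\sqrt2$ with $\omega_\pm=(u_i\pm u_j)/\sqrt2$. Hence all of them have squared distance at most $1/8$ from $\mathcal W$. Summing the squared norms of their projections onto $\mathcal W$ gives $\dim\mathcal W\ge\frac7{16}q(q+1)$, a contradiction. □

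### 4.2. Optimality of the dimension-free rate

**Theorem 4.2.** *Let $T\ge1$ and $0<\tau\le1/25$. There are a quadratic mapping $F$ in $O(T^3)$ variables and a point $z$ with $\|z\|=\tau$ such that, for every method that solves $T$ subproblems, there is a polyhedral cone $X$ with the following properties.*

(a) *The origin is a solution of (1), and (2) holds on all of $X$ with $c_1=\frac12$. On $B_1(0)$, the derivatives $F'$ and $F''$ are bounded by $3$.*

(b) *The output $\hat x$ of the method and every solution $x^*$ nearest to $z$ satisfy*

$$\|\hat x-x^*\|\ge\frac\tau{16}\Big(\frac\tau{128\sqrt T}\Big)^{T/2}.$$

**Proof.** The variables are $y_j\in\mathbb R^{5T}$ and $W_j\in\mathbb S^{5T}$ for $j=1,\dots,T+1$, and $t\in\mathbb R$. Let

$$F(x):=(W_j-y_jy_j^T)_{j=1}^{T+1},$$

and let $z$ have $t=-\tau$ and all other components zero. Put

$$\beta:=\frac1{4\sqrt T},\qquad r_1:=\frac14,\qquad r_{j+1}:=r_j\sqrt{\tau\beta/32}.$$

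For unit vectors $\omega_j$ and matrices $\Lambda_j\in\mathbb S^{5T}$ of norm one, to be chosen below, define

$$\ell_1(x):=-r_1\omega_1^Ty_1,\qquad\ell_{j+1}(x):=\ell_j(x)+\beta\langle\Lambda_j,W_j\rangle-r_{j+1}\omega_{j+1}^Ty_{j+1}.$$

Let $X_j:=\{x\mid t\ge\ell_i(x)\text{ for }i\le j\}$ and $X:=X_{T+1}$.

Every $\ell_j$ has a gradient of norm at most $\frac12$. Given $x\in X$, replace each $W_j$ by $y_jy_j^T$ and increase $t$ by $\|F(x)\|/2$. The result is a solution within distance $2\|F(x)\|$ of $x$. This proves the error bound, and the rest of (a) is immediate.

*Answering the subproblems.* Suppose that the answers $x^1,\dots,x^{j-1}$ and the data $\omega_i,\Lambda_i$ for $i<j$ are fixed, and that the method submits $(G,g)$. Choose a subspace $\Omega$ of dimension $4T$ orthogonal to the $y_j$-components of the earlier answers.

For $\omega_j\in\Omega$, the constraint normals of $X_j$ are $j$ vectors that are already fixed, except that the last one has an additional $y_j$-component in $\Omega$. By the optimality conditions, the minimizer over $X_j$ lies in a subspace of dimension at most $1+j+4T$ that does not depend on $\omega_j$. Let $\mathcal W$ be spanned by the $W_j$-components of this subspace and of the earlier answers. Then $\dim\mathcal W\le6T$.

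Choose $\omega_j$ by Lemma 4.1, and then $\Lambda_j\perp\mathcal W$ with $\langle\Lambda_j,\omega_j\omega_j^T\rangle\ge\frac14$. Return the minimizer $x^j$ over $X_j$. After $T$ answers, choose $\omega_{T+1}$ orthogonal to the $y_{T+1}$-components of $x^1,\dots,x^T$ and $\hat x$.

By construction, $\ell_{j+1}(x^i)=\ell_j(x^i)$ for $j\ge i$. Hence $x^i\in X\subseteq X_i$, and every answer is correct for $X$.

*Locating the nearest solution.* Let $x^*$, with components $y_j,W_j,t$, be any point nearest to $z$ in the larger set $\{x\mid F(x)=0,\ t\ge\ell_{T+1}(x)\}$. Since this set contains the origin, $\|x^*-z\|\le\tau$. It follows that $\alpha:=t+\tau\in[\tau/2,\tau]$ and that the inequality constraint is active. Eliminating $t$ and the $W_j$ and differentiating, we get

$$\big((1+2\|y_j\|^2)I+2\alpha\beta\Lambda_j\big)y_j=\alpha r_j\omega_j,$$

where $\Lambda_{T+1}:=0$. The matrix on the left differs from $I$ by at most $2\tau^2+\tau/2\le1/25$ in the operator norm. Therefore $y_j=\alpha r_j(\omega_j+u_j)$ with $\|u_j\|\le1/24$. This implies

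$$\ell_{j+1}(x^*)-\ell_j(x^*)\ge\tfrac18\beta\alpha^2r_j^2-2\alpha r_{j+1}^2\ge0.$$

So $x^*\in X^*$. Consequently, the nearest points of the larger set are exactly the nearest solutions. Finally,

$$\|\hat x-x^*\|\ge\omega_{T+1}^Ty_{T+1}\ge\tau r_{T+1}/4,$$

which is (b). □

Theorems 2.7 and 4.2 prove (4), with $x^0=\bar x=0$ in the examples. Taking logarithms gives the following result.

**Corollary 4.3.** *Fix a sufficiently small $\tau>0$. Consider the problems of Theorem 2.7 with $c_1=\frac12$, $L=3$ and $\delta=1$, in all dimensions, with $x^0$ given. As $\varepsilon\to0$, the least number of subproblems (18) with which a deterministic method can guarantee $\|\hat x-x^*\|\le\varepsilon$ is*

$$(4+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

### 4.3. No order above one in fixed dimension

Theorem 4.2 leaves room for quadratic convergence with constants that depend on the problem. For general convex sets, this is also impossible.

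**Theorem 4.4.** *Let $x=(y,W)\in\mathbb R^5\times\mathbb S^5$, $F(x):=W-yy^T$ and $z:=(-\tau e_1,0)$ with $0<\tau\le1/25$. For every method there is a closed convex set $X$ with the following properties.*

(a) *The point $z$ has a unique nearest solution $x^*$, $\|x^*-z\|\le2\tau$, and (2) holds at $x^*$ with $c_1=\delta=\frac14$.*

(b) *For every $k\ge0$, the estimate $\hat x^k$ made after $k$ subproblems satisfies*

$$\|\hat x^k-x^*\|\ge\frac\tau{16}\Big(\frac\tau{400}\Big)^{k+1}2^{-k(k+1)}.$$

*In particular, the estimates do not converge to $x^*$ with R-order greater than one.*

**Proof.** Where $F$ vanishes, $\frac12\|x-z\|^2$ equals

$$\psi(y):=\tfrac12\|y+\tau e_1\|^2+\tfrac12\|y\|^4.$$

This function is strongly convex with modulus one, and its gradient is $2$-Lipschitz on $B_{1/4}(0)$. For $a\in\mathbb R^5$, the mapping

$$N_a(x):=F(x)+(y-a)(y-a)^T$$

is affine in $x$. Put

$$\beta_j:=\tfrac12\tau4^{-j},\qquad r_0:=\tau/8,\qquad r_{j+1}:=\beta_jr_j/200,$$

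so that $r_{j+1}\le10^{-4}r_j$.

Starting from $a_0:=0$, and writing $n_j:=\nabla\psi(a_j)$, we will choose

$$a_j:=a_j'+r_j\omega_j,\qquad a_j':=a_{j-1}+4r_{j-1}r_j\,n_{j-1}/\|n_{j-1}\|^2,$$

with unit vectors $\omega_j\perp n_{j-1}$. We will also choose $\Lambda_j\in\mathbb S^5$ with $\Lambda_1=0$ and $\|\Lambda_{j+1}-\Lambda_j\|\le\beta_j$. For all such choices, induction gives

$$\|a_j-a_{j-1}\|\le2r_j,\quad\|a_j-a_i\|\le3r_{i+1}\ \ (i<j),\quad\|n_j-\tau e_1\|\le\frac\tau{50},\quad\|\Lambda_j\|\le\frac\tau6.$$

For $j\ge1$, write $N_j:=N_{a_j}$ and define the convex functions

$$\phi_j(x):=-n_j^T(y-a_j)+\langle\Lambda_j,N_j(x)\rangle+r_j\|y-a_j\|.$$

Let $X_j:=\{x\mid\phi_i(x)\le0\text{ for }1\le i\le j\}$ and $X:=\bigcap_jX_j$.

For $i<j$ and $u:=y-a_i$, we have

$$\phi_j(x)-\phi_i(x)=n_i^T(a_j-a_i)+\langle\Lambda_j-\Lambda_i,N_i(x)\rangle-r_i\|u\|+E, \tag{19}$$

where $|E|\le10r_{i+1}(\|u\|+3r_{i+1})$. Indeed,

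$$E=-(n_j-n_i)^T(y-a_j)+\langle\Lambda_j,N_j(x)-N_i(x)\rangle+r_j\|y-a_j\|.$$

Let $U_j:=\{x\mid\|y-a_j\|\le r_j,\ \|N_j(x)\|\le r_j^2\}$. On $U_{i+1}$ we have $\|u\|\le3r_{i+1}$ and $\|N_i(x)\|\le11r_{i+1}^2$. Hence $U_{i+1}\subseteq U_i$, and (19) gives $\phi_{i+1}-\phi_i\ge r_ir_{i+1}-71r_{i+1}^2>0$ there. Thus

$$\phi_1<\dots<\phi_j\quad\text{on }U_j. \tag{20}$$

In particular, $X_j$ contains $(a_j,a_ja_j^T)$.

*Answering the subproblems.* When the method submits its $j$th pair $(G,g)$, both $a_j'$ and $\Lambda_j$ are fixed. Let $x^j=(y^j,W^j)$ denote the minimizer over $X_j$, which depends on $\omega_j$.

If $x^j\in U_j$, then by (20) only $\phi_j$ can be active. Since $\phi_j$ takes negative values, the optimality conditions give $Gx^j+g\in\mathbb R^5\times\operatorname{span}\{\Lambda_j\}$. In this case $N_{a_j'}(x^j)$ lies in a subspace $\mathcal W$ of dimension at most $7$ that does not depend on $\omega_j$.

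Choose $\omega_j$ by Lemma 4.1 with $\Omega=n_{j-1}^\perp$. Choose its sign so that $a_j$ has distance at least $r_j$ from the $y$-component of $\hat x^{j-1}$. Then

$$\|N_j(x^j)\|+2r_j\|y^j-a_j\|\ge r_j^2/4. \tag{21}$$

For $x^j\notin U_j$ this is clear. For $x^j\in U_j$ it holds because the left-hand side bounds $\|N_{a_j'}(x^j)-r_j^2\omega_j\omega_j^T\|$. Return $x^j$ and set

$$\Lambda_{j+1}:=\Lambda_j-\beta_jN_j(x^j)/\|N_j(x^j)\|,$$

with $\Lambda_{j+1}:=\Lambda_j$ if $N_j(x^j)=0$.

We check that later constraints do not cut off $x^i$. Let $j>i$. Since $\sum_{l>i}\beta_l=\beta_i/3$, we have $\langle\Lambda_j-\Lambda_i,N_i(x^i)\rangle\le-\frac23\beta_i\|N_i(x^i)\|$. By convexity and smoothness of $\psi$,

$$n_i^T(a_j-a_i)\le\psi(a_j)-\psi(a_i)\le\sum_{l\ge i}(4r_lr_{l+1}+4r_{l+1}^2)\le5r_ir_{i+1}.$$

Now (19) and (21) give

$$\phi_j(x^i)-\phi_i(x^i)\le6r_ir_{i+1}-\tfrac23\beta_i\|N_i(x^i)\|-\tfrac12r_i\|y^i-a_i\|\le6r_ir_{i+1}-\tfrac18\beta_ir_i^2<0.$$

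Hence $x^i\in X\subseteq X_i$, and all answers are correct for $X$.

*Locating the nearest solution.* Let $a:=\lim a_j$, $\Lambda:=\lim\Lambda_j$ and $x^*:=(a,aa^T)$. This point lies in every $U_j$. By (20), the values $\phi_j(x^*)$ increase to their limit $0$, so $x^*\in X^*$.

For any $(y,W)\in X^*$, passing to the limit in $\phi_j\le0$ gives $\nabla\psi(a)^T(y-a)\ge-\|\Lambda\|\|y-a\|^2$. Therefore

$$\psi(y)\ge\psi(a)+(\tfrac12-\|\Lambda\|)\|y-a\|^2.$$

So $x^*$ is the unique nearest solution, and $\|x^*-z\|\le2\tau$ because $\|a\|\le3r_1$. The choice of signs yields

$$\|\hat x^k-x^*\|\ge r_{k+1}-3r_{k+2}\ge r_{k+1}/2,$$

which is (b).

*The error bound.* Let $x\in X\cap B_{1/4}(x^*)$. Then $\|x\|\le\frac12$ and $s:=\|F(x)\|\le\frac34$. Put $y':=y+se_1$ and $x':=(y',y'y'^T)$. For every $j$ we have $\|N_j(x')-N_j(x)\|\le3s$, and hence

$$\phi_j(x')-\phi_j(x)\le\big(-\tfrac{49}{50}+\tfrac12+\tfrac18\big)\tau s\le0.$$

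Thus $x'\in X^*$. Since $\|x'-x\|\le4s$, statement (a) follows. □

## 5. Final remarks

Under the second-order assumptions above, dual regularity is not needed for local superlinear convergence. Without it, however, no deterministic method based on strictly convex quadratic subproblems can guarantee an order above one, even when the primal error bound holds. For the nearest solution, the dimension-free rate of such methods is exactly (4).

Several questions remain open. In fixed dimension, there is a gap between the upper bound $(C/k)^{k/4}$ and the lower bound $2^{-k^2-O(k)}$. We do not know whether the exponent $1/8$ in Theorem 3.4 can be raised to $1/4$, or whether the lower bounds extend to randomized methods. Our analysis is local, and we have not tested the algorithms numerically.
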